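\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\hK}{\widehat K}
\newcommand{\hS}{\widehat\Sigma}

\title{A Short Proof of Fast Policy Learning for\\
Entropy-Regularized Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Li and Xu showed that regularized policy gradient (RPG) and iterative policy
optimization (IPO) converge linearly for discounted linear-quadratic control with
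entropy regularization, and that IPO converges with order $3/2$ near the optimum.
This paper gives a short, self-contained proof of these results, without
smoothness estimates or a perturbation theory of Lyapunov operators. For RPG, a
change of variables turns the covariance update into a convex combination of
scalars. For IPO, one explicit subsolution of a Lyapunov equation gives a quadratic
error bound at every policy of finite cost. The order $3/2$ follows, with the
original neighborhood and constant.
\end{abstract}

\section{Introduction}

Linear-quadratic control (LQC) is a basic test case for reinforcement learning with
continuous states and actions. When exploration is rewarded by an entropy term, the
optimal policy is Gaussian, and both a feedback gain and a covariance matrix have to
be learned. Guo, Li and Xu \cite{GLX} introduced two methods for this task, RPG and
IPO. Their main result has three parts: RPG converges linearly, IPO converges
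linearly, and IPO converges locally with order $3/2$
\cite[Theorems 4.2, 5.1 and 5.3]{GLX}.

\paragraph{Our work.}
We prove all three parts (Theorems \ref{thm:rpg}, \ref{thm:ipo} and
\ref{thm:fast}). The two long portions of the original argument are replaced as
follows.

The analysis of RPG in \cite{GLX} balances a gradient dominance inequality against a
smoothness estimate for $\log\det$. We observe that, in suitable coordinates, the
covariance update replaces each eigenvalue $z$ by a convex combination of $z$ and its
target value $1$. The loss is a convex function that vanishes at $1$, so it
contracts (Lemma \ref{lem:cov}).

The super-linear rate in \cite{GLX} rests on eight lemmas that bound, in norm, the
distance between the state correlation matrix of the next iterate and the optimal
one. We use only a lower bound in the positive semi-definite order, and obtain it by
inserting one test matrix into a Lyapunov equation (Lemma \ref{lem:sub}). The
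iterates need not be kept in any neighborhood, and the resulting bound is quadratic.

Our constants are at least as good as those of \cite{GLX}, subject to two
corrections of its statements. One fraction in the RPG step size is inverted, which
matters only for $\tau>2$ (Remark \ref{rem:rpg}). The constants of the local theorem
require $\rho<1$, while ours cover the whole range $\rho<1/\sqrt\gamma$ (Remark
\ref{rem:fast}).

\paragraph{Related works on policy gradient methods in LQC.}
The cost difference identity behind Lemma \ref{lem:step}, and its use for linear
rates, are due to Fazel, Ge, Kakade and Mesbahi \cite{Fazel}, and to \cite{GLX} in the
regularized case. We keep this step and reprove it; in particular, the proof of
Theorem \ref{thm:ipo} is theirs. The monotonicity of the value matrices goes back to
Hewer \cite{Hewer}; see \cite{Bu} for natural gradient methods. Hewer also proved
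quadratic convergence of unregularized policy iteration, whose gains are those of
IPO, so the exponent $2$ is to be expected. The gain identity in
\eqref{eq:factor} is standard Riccati algebra. It appears, for example, in
\cite[Lemma 1]{RSB}, where explicit local constants are derived for the
unregularized problem with $Q\succ0$.

\paragraph{Related works on entropy regularization.}
The idea of obtaining a super-linear rate by comparing the next state distribution
with the optimal one comes from Cen, Cheng, Chen, Wei and Chi \cite{Cen}, and was
brought to LQC in \cite{GLX}. Diaz, Li and Zhang \cite{DLZ} extend the gradient
dominance and smoothness analysis of RPG to multiplicative noise. Zhu, Gao and Li
\cite{ZGL} study a continuous-time Wasserstein flow for the present model, and write
the Bellman residual in the relative entropy form that we use in
\eqref{eq:losses}. Our change of variables exploits the affine invariance of the
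Gaussian natural gradient, which is familiar in variational inference; see,
e.g., \cite{FR}.

\paragraph{Notations and organization.}
We write $\|\cdot\|$ for the spectral norm, $\smin$ for the smallest singular value,
and $\preceq$ for the positive semi-definite order. Section \ref{sec:problem} sets up
the problem, and Section \ref{sec:value} gives a criterion for one-step progress.
Sections \ref{sec:rpg} and \ref{sec:ipo} apply it to RPG and IPO, and Section
\ref{sec:transfer} records a consequence for transfer learning. The four lemmas are
proved in Section \ref{sec:proofs}.

\section{Regularized LQC Problem}\label{sec:problem}

\paragraph{Dynamics and objective.}
The state $x_t\in\mathbb R^n$ evolves as $x_{t+1}=Ax_t+Bu_t+w_t$. The noises $w_t$
are i.i.d., independent of the past, and centered with covariance $W$. The matrix
$D_0:=\mathbb E[x_0x_0^\top]$ satisfies $\mu:=\smin(D_0)>0$. A policy $(K,\Sigma)$,
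with $\Sigma\succ0$, draws $u_t\in\mathbb R^k$ from
$\pi(\cdot|x_t)=\mathcal N(-Kx_t,\Sigma)$. Given $Q\succeq0$, $R\succ0$,
$\gamma\in(0,1)$ and $\tau>0$, its value function is
\[
J_{K,\Sigma}(x):=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(x_t^\top Qx_t+u_t^\top Ru_t
+\tau\log\pi(u_t|x_t)\big)\,\Big|\,x_0=x\Big],
\]
and its cost is $C(K,\Sigma):=\mathbb E[J_{K,\Sigma}(x_0)]$. We abbreviate
\[
\theta:=\frac\tau2,\qquad \beta:=\frac{\gamma}{1-\gamma},\qquad \sigma:=\smin(R),
\qquad A_K:=A-BK,\qquad D:=D_0+\beta W .
\]
The second moments obey
\begin{equation}\label{eq:moments}
\mathbb E[x_{t+1}x_{t+1}^\top]=A_K\mathbb E[x_tx_t^\top]A_K^\top+B\Sigma B^\top+W .
\end{equation}
Summing the discounted costs therefore gives
\begin{equation}\label{eq:cost}
J_{K,\Sigma}(x)=x^\top P_Kx+J_{K,\Sigma}(0),\qquad
C(K,\Sigma)=\Tr\big(P_K(D+\beta B\Sigma B^\top)\big)+g(\Sigma),
\end{equation}
where
\begin{equation}\label{eq:P}
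P_K:=\sum_{t\ge0}\gamma^t(A_K^t)^\top(Q+K^\top RK)A_K^t,\qquad
g(\Sigma):=\frac{\Tr(R\Sigma)-\theta\log\det(2\pi e\Sigma)}{1-\gamma}.
\end{equation}
Since $D_0\succ0$, the cost is finite exactly when this series converges. We then call
$K$, and the policy $(K,\Sigma)$, \emph{admissible}. In that case
$P_K=Q+K^\top RK+\gamma A_K^\top P_KA_K$.

\paragraph{Optimal policy.}
We work throughout in the setting of \cite[Sections 2 and 3]{GLX}, of which we need
only the following.

\begin{assumption}\label{ass}
The admissible policy $(K^*,\Sigma^*)$ is optimal, that is,
$J_{K^*,\Sigma^*}(x)\le J_{K,\Sigma}(x)$ for all $x$ and all admissible $(K,\Sigma)$.
Moreover, $\|A-BK^*\|\le\rho$ for some $\rho\in(0,1/\sqrt\gamma)$.
\end{assumption}

Write $P^*:=P_{K^*}$ and $A_*:=A_{K^*}$. The error of a policy is
$\gap(K,\Sigma):=C(K,\Sigma)-C(K^*,\Sigma^*)$, and
$\gap_t:=\gap(K^{(t)},\Sigma^{(t)})$ is the error of the $t$-th iterate.

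\section{Analysis of the Value Function}\label{sec:value}

Define the discounted state correlation matrix and an associated affine map by
\[
S_{K,\Sigma}:=\sum_{t\ge0}\gamma^t\,\mathbb E[x_tx_t^\top],\qquad
\Phi_{K,\Sigma}(Y):=\gamma A_KYA_K^\top+\beta B\Sigma B^\top ,
\]
and put $S^*:=S_{K^*,\Sigma^*}$.

\begin{lemma}[Admissible policies]\label{lem:basic}
If $(K,\Sigma)$ is admissible, then $P_K\succeq P^*$ and
$\mu\|P_K-P^*\|\le\gap(K,\Sigma)$. Moreover, $\sqrt\gamma A_K$ has spectral radius
less than $1$, the matrix $S_{K,\Sigma}$ is finite, and
\begin{equation}\label{eq:lyap}
S_{K,\Sigma}=D+\Phi_{K,\Sigma}(S_{K,\Sigma})\succeq\mu I .
\end{equation}
\end{lemma}

For admissible $K$, define the \emph{greedy policy} $(\hK,\hS)$ by
\[
H_K:=R+\gamma B^\top P_KB,\qquad \hK:=\gamma H_K^{-1}B^\top P_KA,\qquad
\hS:=\theta H_K^{-1}.
\]
Let $\varphi(z):=z-1-\log z$. This function is convex and nonnegative on
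$(0,\infty)$, and vanishes only at $1$. We measure how far a policy $(K',\Sigma')$ is
from $(\hK,\hS)$ by
\begin{equation}\label{eq:losses}
G_K(K'):=(K'-\hK)^\top H_K(K'-\hK),\qquad
\psi_K(\Sigma'):=\frac{\theta}{1-\gamma}
\Tr\varphi\big(\theta^{-1}H_K^{1/2}\Sigma'H_K^{1/2}\big).
\end{equation}

\begin{lemma}[One-step progress]\label{lem:step}
Let $(K,\Sigma)$ be admissible, and let $(K',\Sigma')$ be any policy.
\begin{enumerate}
\item[(i)] If $G_K(K')\preceq G_K(K)$, then $K'$ is admissible and
$P_{K'}\preceq P_K$.
\item[(ii)] $\gap(K,\Sigma)\le\Tr(S^*G_K(K))+\psi_K(\Sigma)$. Also,
$(K^*,\Sigma^*)$ is its own greedy policy.
\item[(iii)] If $\alpha,\zeta\in[0,1]$ satisfy
\[
G_K(K')\preceq(1-\alpha)G_K(K),\qquad
\psi_K(\Sigma')\le(1-\zeta)\psi_K(\Sigma),\qquad
\alpha S_{K',\Sigma'}\succeq\zeta S^*,
\]
then $\gap(K',\Sigma')\le(1-\zeta)\gap(K,\Sigma)$.
\end{enumerate}
\end{lemma}

\section{Regularized Policy Gradient Method}\label{sec:rpg}

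One step of RPG maps $(K,\Sigma)$ to
\begin{equation}\tag{RPG}\label{eq:rpg}
K'=K-2\eta_1H_K(K-\hK),\qquad
\Sigma'=\Sigma-\frac{\eta_2}{1-\gamma}\,\Sigma\,(H_K-\theta\Sigma^{-1})\,\Sigma .
\end{equation}
Here $H_K(K-\hK)=RK-\gamma B^\top P_KA_K$ is the matrix called $E_K$ in \cite{GLX}.

\begin{theorem}[Global convergence of RPG]\label{thm:rpg}
Let $\tau\le2\sigma$, and let $(K^{(0)},\Sigma^{(0)})$ be admissible with
$\Sigma^{(0)}\preceq I$. Take $\eta_1=\frac1{2r}$ and
$\eta_2=\frac{\tau(1-\gamma)}{2r^2}$, where $r\ge\|H_{K^{(0)}}\|$. Then
$\gap_{t+1}\le(1-\zeta)\gap_t$ for all $t\ge0$, where
\[
\zeta:=\frac\sigma r\min\Big\{\frac{\mu}{\|S^*\|},\frac{\tau b}{2r}\Big\},\qquad
b:=\min\Big\{\frac{\tau}{2r},\smin(\Sigma^{(0)})\Big\}.
\]
In particular, put $M_\tau:=\frac{\tau k}{2(1-\gamma)}\log\frac{\sigma}{\pi\tau}$.
Then every
\begin{equation}\label{eq:r0}
r\ge r_0:=\max\Big\{\frac{\tau}{2\smin(\Sigma^{(0)})},\;
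\|R\|+\gamma\|B\|^2\,\frac{C(K^{(0)},\Sigma^{(0)})-M_\tau}{\mu+\beta\smin(W)}\Big\}
\end{equation}
is allowed, and for such $r$ we have $\gap_N\le\varepsilon$ whenever
\begin{equation}\label{eq:count}
N\ge\max\Big\{\frac{\|S^*\|\,r}{\mu\sigma},\frac{4r^3}{\tau^2\sigma}\Big\}
\log\frac{\gap_0}{\varepsilon}.
\end{equation}
\end{theorem}

The covariance is handled by the following lemma.

\begin{lemma}[Contraction of the covariance]\label{lem:cov}
Let $K$ be admissible with $H_K\preceq rI$, let $\theta\le\sigma$, and let
$0<b\le a:=\theta/r$. If $bI\preceq\Sigma\preceq I$, then the update \eqref{eq:rpg}
with $\eta_2=\frac{\tau(1-\gamma)}{2r^2}$ satisfies
\[
bI\preceq\Sigma'\preceq I,\qquad
\psi_K(\Sigma')\le(1-ab\sigma/r)\,\psi_K(\Sigma).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rpg}]
Suppose that the current policy is admissible with $H_K\preceq rI$ and
$bI\preceq\Sigma\preceq I$, as is true at $t=0$. We have
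$K'-\hK=(I-H_K/r)(K-\hK)$ and $\sigma I\preceq H_K\preceq rI$, so
$G_K(K')\preceq(1-\sigma/r)G_K(K)$. By Lemma \ref{lem:step}(i), $K'$ is admissible
and $H_{K'}\preceq H_K\preceq rI$. By Lemma \ref{lem:cov}, the bounds on $\Sigma$
persist as well. Since $S_{K',\Sigma'}\succeq\mu I\succeq\mu S^*/\|S^*\|$, Lemma
\ref{lem:step}(iii) applies with $\alpha=\sigma/r$ and the stated $\zeta$. This proves
the contraction.

Next, $\sigma z-\theta\log(2\pi ez)$ is smallest at $z=\theta/\sigma$. Applied to the
eigenvalues of $\Sigma$, this gives $g(\Sigma)\ge M_\tau$. By \eqref{eq:cost},
$C(K,\Sigma)\ge(\mu+\beta\smin(W))\|P_K\|+M_\tau$, and so $r_0\ge\|H_{K^{(0)}}\|$.
For $r\ge r_0$ we have $b=\tau/(2r)$, and the bound \eqref{eq:count} follows from
$\gap_N\le e^{-\zeta N}\gap_0$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:rpg}
Theorem 4.2 of \cite{GLX} has $8$ in place of $4$ in \eqref{eq:count}, and prints the
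first entry of \eqref{eq:r0} as $2/(\tau\smin(\Sigma^{(0)}))$. For $\tau\le2$ that
entry is at least ours, so Theorem \ref{thm:rpg} contains the printed statement. For
$\tau>2$ it still gives linear convergence with the printed step sizes.

For the iteration count, the proof in \cite{GLX} uses
$\Sigma^{(0)}\succeq\frac{\tau}{2r_0}I$, which is our entry, and the printed version
fails for large $\tau$. Take $n=k=1$, $A=B=W=K^{(0)}=0$, $Q=D_0=1$, $R=\theta$ and
$\Sigma^{(0)}=\theta^{-2}$. The printed $r_0$ is $\theta$, and the printed count
asserts that $\gap_2\le\gap_0/e$. But $\Sigma'=2\Sigma-\Sigma^2$, so
$\gap_2/\gap_0\ge\varphi(4\theta^{-2})/\varphi(\theta^{-2})\to1$ as $\theta\to\infty$.
\end{remark}

\section{Iterative Policy Optimization Method}\label{sec:ipo}

One step of IPO moves to the greedy policy:
\begin{equation}\tag{IPO}\label{eq:ipo}
(K',\Sigma')=(\hK,\hS).
\end{equation}
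Here $G_K(\hK)=0$ and $\psi_K(\hS)=0$. By Lemma \ref{lem:step}, with $\alpha=1$, the
step preserves admissibility, and for $\zeta\in[0,1]$,
\begin{equation}\label{eq:criterion}
S_{\hK,\hS}\succeq\zeta S^*\quad\Longrightarrow\quad
\gap(\hK,\hS)\le(1-\zeta)\,\gap(K,\Sigma).
\end{equation}
In this section we write
\[
H^*:=H_{K^*},\qquad h:=\smin(H^*),\qquad s:=\smin(S^*),\qquad
q:=1-\frac{\mu}{\|S^*\|}\in[0,1).
\]

\subsection{Global Linear Convergence}

\begin{theorem}[Global convergence of IPO]\label{thm:ipo}
From every admissible initial policy, \eqref{eq:ipo} satisfies
$\gap_{t+1}\le q\,\gap_t$ for all $t\ge0$. Hence $\gap_N\le\varepsilon$ whenever
$N\ge\frac{\|S^*\|}{\mu}\log\frac{\gap_0}{\varepsilon}$.
\end{theorem}

\begin{proof}
Since $S_{\hK,\hS}\succeq\mu I$, we may take $\zeta=\mu/\|S^*\|$ in
\eqref{eq:criterion}.
\end{proof}

\subsection{Super-linear Convergence}

Define
\[
L:=\frac{2\gamma q\,\|B\|^2\|S^*\|}{(1-\gamma\rho^2)\,\mu hs},\qquad
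c_0:=\frac{2\rho\,\|B\|\,\|S^*\|}{1-\gamma\rho^2}.
\]

\begin{theorem}[Super-linear convergence of IPO]\label{thm:fast}
From every admissible initial policy, \eqref{eq:ipo} satisfies
\begin{equation}\label{eq:quad}
\gap_{t+1}\le L\,\gap_t^2\qquad\text{for all }t\ge0 .
\end{equation}
If in addition $q\|B\|^2\gap_0\le\mu h\rho^2$, then
\begin{equation}\label{eq:threehalves}
\gap_{t+1}\le\frac{c_0}{s\sqrt{\mu h}}\;\gap_t^{3/2}\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The proof uses a better value of $\zeta$ in \eqref{eq:criterion}.

\begin{lemma}[Lower bound for the state correlation]\label{lem:sub}
If $(K,\Sigma)$ is admissible and $\nu:=L\,\gap(K,\Sigma)\le1$, then
$S_{\hK,\hS}\succeq(1-\nu)S^*$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
If $L\gap_t\le1$, then \eqref{eq:quad} follows from Lemma \ref{lem:sub} and
\eqref{eq:criterion}. Otherwise it follows from $\gap_{t+1}\le\gap_t$. Under the
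additional hypothesis,
$\gamma q\|B\|\sqrt{\gap_t}\le\|B\|\sqrt{q\,\gap_0}\le\rho\sqrt{\mu h}$. Thus
$L\sqrt{\gap_t}\le c_0/(s\sqrt{\mu h})$, which gives \eqref{eq:threehalves}.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:fast}
Let $\rho<1$. Theorem 5.3 of \cite{GLX} assumes $q\,\gap_0\le\mu h\delta^2$ for a
certain $\delta\in[0,\rho/\|B\|]$, which implies our hypothesis. Its conclusion is
\eqref{eq:threehalves} with a constant $c_1+c_2$ in place of $c_0$. By the definitions
given there, $c_2\ge0$ and
\[
c_1\ge2\rho\|B\|\big(\xi_{\gamma,\rho}\|D_0\|
+\zeta_{\gamma,\rho}\|B\Sigma^*B^\top+W\|\big),
\]
where
\begin{align*}
\xi_{\gamma,\rho}&=\frac{1-\gamma\rho^2+\gamma}{(1-\gamma\rho^2)^2}
\ge\frac1{(1-\gamma\rho^2)^2},\\
\zeta_{\gamma,\rho}&=\frac1{(1-\rho^2)^2}
\Big(\frac{2-\rho^2}{1-\gamma}+\frac1{1-\gamma\rho^2}\Big)
\ge\frac\beta{(1-\gamma\rho^2)^2}.
\end{align*}
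Taking norms in \eqref{eq:lyap} gives, for any $\rho$ as in Assumption \ref{ass},
\begin{equation}\label{eq:Sbound}
(1-\gamma\rho^2)\|S^*\|\le\|D_0\|+\beta\|B\Sigma^*B^\top+W\|.
\end{equation}
Hence $c_0\le c_1+c_2$, and Theorem \ref{thm:fast} contains the original theorem.

That theorem has to be read with $\rho<1$. Its constants are undefined at $\rho=1$,
and $c_1+c_2$ can be negative for $\rho>1$ (take $\gamma=0.01$, $\rho^2=10$ and $W$
large). Theorem \ref{thm:fast} holds for all $\rho<1/\sqrt\gamma$.
\end{remark}

\section{Transfer Learning}\label{sec:transfer}

As in \cite[Section 6]{GLX}, the fast rate can be applied to a warm start in a nearby
environment. We record a qualitative version of this application, and do not
reproduce the explicit threshold given there. For unregularized LQC, the quadratic
size of the initial error is known from \cite{MTR}. Bars denote quantities of the new
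environment.

\begin{corollary}
There are $d_0,c>0$ with the following property. Let $(\bar A,\bar B)$ satisfy
Assumption \ref{ass}, with its own optimal policy and the same $\rho$, and let
$d:=\|\bar A-A\|+\|\bar B-B\|\le d_0$. Then \eqref{eq:ipo} for $(\bar A,\bar B)$,
started at $(K^*,\Sigma^*)$, satisfies $\bar\gap_t\le(cd^2)^{2^t}$ for all $t\ge0$.
\end{corollary}

\begin{proof}
For small $d$ we have $\sqrt\gamma\|\bar A-\bar BK^*\|<1$, so $K^*$ is admissible and
$\bar P_{K^*}$ is a smooth function of $(\bar A,\bar B)$. Thus
$\Tr\bar G_{K^*}(K^*)$ and $\bar\psi_{K^*}(\Sigma^*)$ are smooth and nonnegative. They
vanish at $d=0$ by Lemma \ref{lem:step}(ii), so they are $O(d^2)$. Since
$\|\bar\Sigma^*\|\le\theta/\sigma$, inequality \eqref{eq:Sbound} bounds
$\|\bar S^*\|$ uniformly, and Lemma \ref{lem:step}(ii) gives $\bar\gap_0=O(d^2)$. As
$\bar h\ge\sigma$ and $\bar s\ge\mu$, we also have $\bar L\le L_0$ for a constant
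$L_0\ge1$. Now \eqref{eq:quad} yields $L_0\bar\gap_t\le(L_0\bar\gap_0)^{2^t}$.
\end{proof}

\section{Detailed Proofs}\label{sec:proofs}

In this section $P$, $H$, $G$ and $\psi$ stand for $P_K$, $H_K$, $G_K$ and $\psi_K$.

\subsection{Proof of Lemma \ref{lem:basic}}

Letting $x$ tend to infinity along rays in $J_{K^*,\Sigma^*}(x)\le J_{K,\Sigma}(x)$
gives $P\succeq P^*$. Then, by \eqref{eq:cost},
\[
\gap(K,\Sigma)\ge C(K,\Sigma)-C(K^*,\Sigma)
=\Tr\big((P-P^*)(D+\beta B\Sigma B^\top)\big)\ge\mu\|P-P^*\|.
\]
Suppose that $A_Kv=\lambda v$, with $0\ne v\in\mathbb C^n$ and $\gamma|\lambda|^2\ge1$.
Convergence of the series in \eqref{eq:P} forces $\bar v^\top(Q+K^\top RK)v=0$, so
$Kv=0$ and $\bar v^\top Pv=0$. Since $P\succeq P^*\succeq K^{*\top}RK^*$, also
$K^*v=0$. Hence $A_*v=Av=\lambda v$, which contradicts $\|A_*\|<1/\sqrt\gamma$. So
$\sqrt\gamma A_K$ has spectral radius less than $1$. Summing \eqref{eq:moments} with
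weights $\gamma^{t+1}$ now shows that $S_{K,\Sigma}$ is finite and satisfies
\eqref{eq:lyap}. \qed

\subsection{Proof of Lemma \ref{lem:step}}

For every $K'$,
\begin{equation}\label{eq:square}
Q+K'^\top RK'+\gamma A_{K'}^\top PA_{K'}=P+G(K')-G(K).
\end{equation}
Indeed, the two sides have the same quadratic and linear terms in $K'$, and they agree
at $K'=K$. If $G(K')\preceq G(K)$, iterating \eqref{eq:square} bounds every partial sum
of the series $P_{K'}$ by $P$. This proves (i).

Let $(K',\Sigma')$ be admissible. By \eqref{eq:square}, the matrix $\Gamma:=P_{K'}-P$
satisfies $\Gamma-\gamma A_{K'}^\top\Gamma A_{K'}=G(K')-G(K)$. Multiply by
$S_{K',\Sigma'}$ and take the trace. By \eqref{eq:lyap} and \eqref{eq:cost}, the left
side becomes
$\Tr(\Gamma(D+\beta B\Sigma'B^\top))=C(K',\Sigma')-C(K,\Sigma')$. Moreover,
$C(K,\Sigma')$ and $\psi(\Sigma')$ both equal
$(\Tr(H\Sigma')-\theta\log\det\Sigma')/(1-\gamma)$, up to terms that do not depend on
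$\Sigma'$. Therefore
\begin{equation}\label{eq:diff}
C(K,\Sigma)-C(K',\Sigma')
=\Tr\big(S_{K',\Sigma'}(G(K)-G(K'))\big)+\psi(\Sigma)-\psi(\Sigma').
\end{equation}
The choice $(K',\Sigma')=(K^*,\Sigma^*)$ gives the inequality in (ii). The choice
$(K',\Sigma')=(\hK,\hS)$, which is admissible by (i), makes \eqref{eq:diff} strictly
positive unless $(K,\Sigma)=(\hK,\hS)$. So the optimal policy is its own greedy policy.
Finally, under the hypotheses of (iii), \eqref{eq:diff} and (ii) give
\begin{align*}
\gap(K,\Sigma)-\gap(K',\Sigma')
&\ge\alpha\Tr(S_{K',\Sigma'}G(K))+\zeta\psi(\Sigma)\\
&\ge\zeta\big(\Tr(S^*G(K))+\psi(\Sigma)\big)\ge\zeta\,\gap(K,\Sigma),
\end{align*}
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:cov}}

The update reads $\Sigma'=\Sigma+a^2(\Sigma-\Sigma H\Sigma/\theta)$, where
$I\preceq H/\theta\preceq I/a$ and $b\le a\le1$. Hence
\begin{align*}
\Sigma'-bI&\succeq\Sigma-bI+a\Sigma(bI-\Sigma)=(\Sigma-bI)(I-a\Sigma)\succeq0,\\
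I-\Sigma'&\succeq I-\Sigma-a^2\Sigma(I-\Sigma)=(I-\Sigma)(I-a^2\Sigma)\succeq0 .
\end{align*}
Put $X:=H^{1/2}\Sigma H^{1/2}/\theta$ and $X':=H^{1/2}\Sigma'H^{1/2}/\theta$. Then
$X'=X+a^2(X-X^2)$. So each eigenvalue $z\in[b\sigma/\theta,\,1/a]$ of $X$ is replaced by
\[
z'=(1-p)\,z+p\cdot1,\qquad p:=a^2z\in[ab\sigma/r,\,1].
\]
Since $\varphi$ is convex and $\varphi(1)=0$, we get
$\varphi(z')\le(1-p)\varphi(z)\le(1-ab\sigma/r)\varphi(z)$. Summing over the
eigenvalues completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sub}}

Put $Z:=\gamma BH^{-1}B^\top(P-P^*)$. By Lemma \ref{lem:basic}, $H\succeq H^*$ and
\begin{equation}\label{eq:Z}
\|Z\|\le\frac{\gamma\|B\|^2}{\mu h}\,\gap(K,\Sigma).
\end{equation}
By Lemma \ref{lem:step}(ii), $H^*K^*=\gamma B^\top P^*A$ and
$\Sigma^*=\theta(H^*)^{-1}$. Together with $H-H^*=\gamma B^\top(P-P^*)B$, this gives
\begin{equation}\label{eq:factor}
H(\hK-K^*)=\gamma B^\top(P-P^*)A_*,\qquad A_{\hK}=(I-Z)A_*,\qquad
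(I-Z)B=BH^{-1}H^* .
\end{equation}
The last identity shows that
$(I-Z)B\Sigma^*B^\top(I-Z)^\top=\theta BH^{-1}H^*H^{-1}B^\top\preceq B\hS B^\top$.
Hence, for every symmetric $Y$,
\begin{equation}\label{eq:compare}
\Phi_{\hK,\hS}(Y)\succeq(I-Z)\,\Phi_{K^*,\Sigma^*}(Y)\,(I-Z)^\top .
\end{equation}

We test this with $Y:=S^*-\nu sI$, which satisfies $Y\succeq(1-\nu)S^*\succeq0$. The
matrix $V:=\Phi_{K^*,\Sigma^*}(Y)$ is then positive semi-definite, and by
\eqref{eq:lyap},
\[
V=S^*-D-\gamma\nu sA_*A_*^\top\preceq(\|S^*\|-\mu)I=q\|S^*\|I .
\]
So \eqref{eq:Z} and the definition of $L$ give
$2\|Z\|\|V\|\le(1-\gamma\rho^2)\nu s$. Expanding \eqref{eq:compare} and dropping the
term $ZVZ^\top\succeq0$, we obtain
\[
D+\Phi_{\hK,\hS}(Y)\succeq D+V-2\|Z\|\|V\|I
\succeq S^*-\gamma\rho^2\nu sI-(1-\gamma\rho^2)\nu sI=Y .
\]
Subtracting this from \eqref{eq:lyap} for the policy $(\hK,\hS)$ gives
\[
S_{\hK,\hS}-Y\succeq\gamma A_{\hK}\,(S_{\hK,\hS}-Y)\,A_{\hK}^\top .
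\]
Iterate this inequality. The powers of $\sqrt\gamma A_{\hK}$ tend to zero by Lemma
\ref{lem:basic}, so $S_{\hK,\hS}\succeq Y\succeq(1-\nu)S^*$. \qed

\end{document}
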